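# The optimal cost of derivative-free optimization with controllable accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation is needed to find an $\varepsilon$-stationary point of a smooth nonconvex function of $n$ variables when only function values are available and an evaluation with error at most $\nu$ costs $c(\nu)$. The errors are arbitrary but repeatable, as in a deterministic simulation, and algorithms may be randomized.

Derivative-free trust-region methods with dynamic accuracy are known to converge globally. Their model-building rules impose a common accuracy requirement on about $n$ sample points. We show that a common accuracy can be far from optimal. We construct fully-linear models from a hierarchy of accuracies, in which each level moves the sample points of the next, coarser level to a place where its error does no harm.

Let $L$ be the Lipschitz constant of the gradient, $D$ a bound on the initial optimality gap, and $T=LD/\varepsilon^2$. For $c(\nu)=\nu^{-\alpha}$, large $T$ and $n\ge C_\alpha\log^2T$, we prove that the optimal worst-case cost has order $T(L/\varepsilon^2)^\alpha n^{\gamma(\alpha)}$, where $\gamma(\alpha)$ is the median of $1+\alpha/2$, $2$ and $\alpha/2$. The bounds match up to constants for $\alpha\ne4$, and up to a power of $\log n$ for $\alpha=4$. For an arbitrary nonincreasing cost $c$, polynomially many evaluations and a similar dimension condition, we give a formula for the optimal cost, up to logarithmic factors in the cost and in the accuracy.

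## 1 Introduction

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1.1}$$

where $\nabla f$ is Lipschitz continuous with constant $L$ and $f(0)-\inf f\le D$. We look for a point with $\|\nabla f(x)\|\le\varepsilon$, and we put $T=LD/\varepsilon^2$. Access to $f$ is limited as follows.

(S1) For any $x$ and any accuracy $\nu\ge0$, we can obtain a number $f_\nu(x)$ with $|f_\nu(x)-f(x)|\le\nu$. No derivatives are available.

(S2) This evaluation costs $c(\nu)$, where $c$ is nonincreasing.

(S3) Evaluations are repeatable: each $f_\nu$ is a fixed Borel function. Nothing else is assumed about the errors.

A typical example is an objective computed by a discretization whose mesh is chosen by the user. A method of order $q$ on a $d$-dimensional grid has $c(\nu)\approx\nu^{-d/q}$.

Carter [5] analyzed trust-region methods with inexact gradients, and Conn, Scheinberg and Vicente [7] developed the theory of fully-linear models built from function values. Kurokawa [12] combined such models with controllable accuracy. In that work each sample point carries its own accuracy, the points that certify the model have accuracy $O(\Delta^2)$ for a trust-region radius $\Delta$, and global convergence is proved. The motivation is to save computation, but the total cost is not analyzed. Two questions remain. How should the accuracies be distributed over the sample points, and how much can be saved?

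Known analyses give the following benchmarks for $c(\nu)=\nu^{-\alpha}$. Finite differences use $O(nT)$ evaluations with accuracy of order $\varepsilon^2/(Ln)$ [2, 6]. Random differences [14] on a ball of radius $\Delta$ have a noise bias of order $\sqrt n\,\nu/\Delta$ [16], which permits accuracy $\varepsilon^2/(L\sqrt n)$. Suvorikova *et al.* [19] tune the fidelity of particular zeroth-order methods. For convex problems with an inexact *gradient* oracle, Paing and Jacot [15] use multilevel Monte Carlo [9] and obtain optimal costs for $\alpha>2$. As for lower bounds, $\Omega(nT)$ exact function values are known to be necessary when $n$ is at least of order $T\log T$ [17, 20].

In this paper we answer both questions. The table gives the dimension factor that multiplies $T(L/\varepsilon^2)^\alpha$. Its last row is sharp up to constants when $T$ is large and $n\ge C_\alpha\log^2T$, except for a logarithmic gap at $\alpha=4$.

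| | $0\le\alpha\le2$ | $2\le\alpha\le4$ | $\alpha\ge4$ |
|---|---|---|---|
| finite differences | $n^{1+\alpha}$ | $n^{1+\alpha}$ | $n^{1+\alpha}$ |
| random differences, one accuracy | $n^{1+\alpha/2}$ | $n^{1+\alpha/2}$ | $n^{1+\alpha/2}$ |
| optimal cost | $n^{1+\alpha/2}$ | $n^2$ | $n^{\alpha/2}$ |

Thus mixing accuracies gives a polynomial saving exactly when $\alpha>2$. For $\alpha>4$, a whole model in $n$ variables costs only as much as a bounded number of evaluations with accuracy $\varepsilon^2/(L\sqrt n)$. The table is a special case of a formula that holds for every cost function.

The algorithm rests on the following observation. The error $f_\nu-f$ is bounded, so after smoothing it has nearly stationary points close to the current iterate, as in Ekeland's principle [8]. Coarse evaluations around such a point give an almost correct gradient. We find such a point by a random walk that descends on the error, guided by evaluations from a finer level. The number of steps does not grow with $n$, and the procedure can be repeated from level to level.

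The lower bound uses a chain of about $T$ hidden directions that fits in dimension $\log^2T$. Already for exact evaluations, it extends the bound $\Omega(nT)$ from $n\gtrsim T\log T$ to $n\gtrsim\log^2T$.

Section 2 fixes the framework and states the main theorems. Section 3 presents the algorithm and bounds its cost. Section 4 proves the lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\xi$ for a standard Gaussian vector, and $\|\psi\|_2=(\mathbb E\,\psi(\xi)^2)^{1/2}$. The letter $C$ denotes positive absolute constants that may change from line to line, and $C_\alpha$ may also depend on $\alpha$.

## 2 Framework and main results

An algorithm knows $n,L,D,\varepsilon$ and $c$. It chooses points and accuracies adaptively, by measurable rules, and it may use randomness.

**Definition 2.1** An algorithm *solves* (1.1) if, for every admissible $f$ and every family $(f_\nu)$ satisfying (S1) and (S3), it returns with probability at least $2/3$ a point with $\|\nabla f(x)\|\le\varepsilon$. Its *cost* is the supremum, over all instances and runs, of the sum of $c(\nu)$ over its evaluations.

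We assume that $c:[0,\infty)\to[0,\infty]$ is finite on $(0,\infty)$, and define

$$\Psi(a)=\sup_{1\le s\le\sqrt n}\ \inf_{1\le t\le s}\ s^2t^2\,c\!\left(\frac{at}{\sqrt n}\right).\tag{2.1}$$

Informally, accuracy $at/\sqrt n$ with $a=\varepsilon^2/L$ becomes useful only after one has found a direction whose correlation with the gradient is $t/\sqrt n$. Reaching correlation $s/\sqrt n$ with this accuracy then takes $s^2t^2$ evaluations. Formula (2.1) is the cost of the most expensive stage.

**Theorem 2.1 (arbitrary cost)** *There is an absolute constant $C$ with the following properties.*

1. *For $n\ge2$ and $T\ge1$, some algorithm solves (1.1) with at most $CTn^2\log^2n$ evaluations and with cost at most*
$$C\,T\log^3n\cdot\Psi\!\left(\frac{\varepsilon^2}{CL\log n}\right).$$
2. *Let $N\ge1$, $\ell=\log(nTN)$, $T\ge C$ and $n\ge C\ell\log T$. Every algorithm that solves (1.1) with at most $N$ evaluations has cost at least*
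$$\frac TC\,\Psi\!\left(\frac{C\sqrt\ell\,\varepsilon^2}{L}\right).$$

For power laws the logarithms disappear when $\alpha\ne4$, and no bound on the number of evaluations is needed. For $\alpha=0$ we take $c\equiv1$, so that exact evaluations are allowed.

**Theorem 2.2 (power-law cost)** *Let $c(\nu)=\nu^{-\alpha}$ with $\alpha\ge0$, and let*

$$\gamma(\alpha)=\max\{\min\{1+\alpha/2,\ 2\},\ \alpha/2\}.$$

1. *For $n\ge2$, $T\ge1$ and $\alpha\ne4$, some algorithm solves (1.1) with cost at most $C_\alpha T(L/\varepsilon^2)^\alpha n^{\gamma(\alpha)}$. For $\alpha=4$ this holds with an extra factor $\log^7n$.*
2. *For $T\ge C_\alpha$ and $n\ge C_\alpha\log^2T$, every algorithm that solves (1.1) has cost at least $T(L/\varepsilon^2)^\alpha n^{\gamma(\alpha)}/C_\alpha$.*

**Remark 2.1** Different accuracies are needed to attain these bounds when $\alpha>2$. Apply Theorem 2.1(2) first with $c\equiv1$, and then with $c$ equal to the indicator of $[0,\bar\nu]$, where $\bar\nu=C\sqrt\ell\,\varepsilon^2/(L\sqrt n)$. Under the hypotheses of that statement, an algorithm needs $nT/C$ evaluations, and it must use an accuracy $\nu\le\bar\nu$. If it uses a single fixed accuracy, its power-law cost is therefore at least $T(L/\varepsilon^2)^\alpha n^{1+\alpha/2}/(C_\alpha\ell^{\alpha/2})$.

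## 3 A derivative-free trust-region algorithm with a hierarchy of accuracies

### 3.1 Fully-linear models from samplers

Fix a point $x$ and a radius $\Delta$ with $\|\nabla f(x)\|\le L\Delta$. We normalize by setting

$$\varphi(y)=\frac{f(x+\Delta y)}{L\Delta^2},\qquad\varphi_\delta(y)=\frac{f_{\delta L\Delta^2}(x+\Delta y)}{L\Delta^2},\qquad u=\nabla\varphi(0).$$

Then $\nabla\varphi$ is 1-Lipschitz, $\|u\|\le1$ and $|\varphi_\delta-\varphi|\le\delta$. Our task is to estimate $u$.

For a bounded Borel function $e$, put $P_\sigma e(y)=\mathbb E\,e(y+\sigma\xi)$. We use two standard facts, the second being Bessel's inequality:

$$\nabla P_\sigma e(y)=\sigma^{-1}\mathbb E[e(y+\sigma\xi)\xi],\qquad\|\mathbb E[\psi(\xi)\xi]\|\le\|\psi\|_2.\tag{3.1}$$

We also use the Gaussian Poincaré inequality, which gives $\|R\|_2^2\le\mathbb E\|\nabla R(\xi)\|^2$ for odd $C^1$ functions $R$.

The levels of the hierarchy communicate through the following objects.

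**Definition 3.1** A *sampler with gain $\lambda\ge1$* is a routine that returns independent copies of a random vector $Z$. The density of $Z$ with respect to $N(0,I)$ must have the form $1+q$, with $q$ odd and $|q|\le1$. The sampler *represents* the vector $\lambda\mathbb EZ$.

Note that $\mathbb E\|Z\|^2=n$ and $\|\mathbb EZ\|\le1$.

The sampler $\mathcal S(y,\sigma,\delta,\lambda)$ draws $\xi$ and computes

$$d(\xi)=\frac{\varphi_\delta(y+\sigma\xi)-\varphi_\delta(y-\sigma\xi)}{2\sigma},\qquad q(\xi)=\max\{-1,\min\{1,d(\xi)/\lambda\}\}.$$

It returns $\xi$ with probability $(1+q(\xi))/2$, and $-\xi$ otherwise. By (S3), $q$ is a fixed odd function, so the output has density $1+q$. Each call uses two evaluations.

**Lemma 3.1** *Let $w>0$ and $\lambda\ge\delta/\sigma+w^{-1/2}$, and put $e=\varphi_\delta-\varphi$. The vector $g$ represented by $\mathcal S(y,\sigma,\delta,\lambda)$ satisfies*

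$$\|g-u-\nabla P_\sigma e(y)\|\le\tfrac12\sqrt w+2(\|y\|+\sigma\sqrt n).$$

*Proof.* Write $d(\xi)=\langle u,\xi\rangle+d_e(\xi)+R(\xi)$, where $d_e$ is the difference quotient of $e$. Then $|d_e|\le\delta/\sigma$, and $\mathbb E[d_e\xi]=\nabla P_\sigma e(y)$ by (3.1). The remainder $R$ is odd and $\|\nabla R(\xi)\|\le\|y\|+\sigma\|\xi\|$. Hence $\|R\|_2\le\|y\|+\sigma\sqrt n$. Moreover,

$$|d-\lambda q|\le\big(|\langle u,\xi\rangle|-w^{-1/2}\big)_++|R|\le\tfrac14\sqrt w\,\langle u,\xi\rangle^2+|R|.$$

The first term on the right has $\|\cdot\|_2$-norm at most $\sqrt{3w}/4$. Since

$$g-u-\nabla P_\sigma e(y)=\mathbb E[(R+\lambda q-d)\xi],$$

the claim follows from (3.1). ∎

The term $\nabla P_\sigma e(y)$ can be as large as $\delta/\sigma$. This is the usual obstacle to coarse evaluations, and we remove it by moving $y$. The next lemma is a discrete Itô formula with no dependence on $n$. Its use below, with a smoothing radius that shrinks as the walk proceeds, is modeled on the heat-semigroup arguments of stochastic analysis; see [13].

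**Lemma 3.2** *Let $|e|\le\delta$, $0<h<\sigma$ and $\sigma'^2=\sigma^2-h^2$. If $Z$ has a density as in Definition 3.1, then*

$$\big|\mathbb E\,P_{\sigma'}e(y+hZ)-P_\sigma e(y)-h\langle\mathbb EZ,\nabla P_\sigma e(y)\rangle\big|\le\delta h^2/\sigma^2.$$

*Proof.* Put $\psi(z)=e(y+\sigma z)$ and $\varrho=h/\sigma$. Let $\psi_k$ and $q_k$ be the Hermite components of degree $k$ of $\psi$ and $q$. By Mehler's formula,

$$P_{\sigma'}e(y+hz)=\mathbb E\,\psi\big(\varrho z+\sqrt{1-\varrho^2}\,\xi\big)=\sum_{k\ge0}\varrho^k\psi_k(z).$$

Integrating against the density $1+q$ gives $P_\sigma e(y)+\sum_{k\ge1}\varrho^k\,\mathbb E[q_k\psi_k]$. By (3.1), the term $k=1$ equals

$$\varrho\,\langle\mathbb E[q\xi],\mathbb E[\psi\xi]\rangle=h\langle\mathbb EZ,\nabla P_\sigma e(y)\rangle.$$

The remaining terms sum to at most $\varrho^2\|q\|_2\|\psi\|_2\le\varrho^2\delta$ in absolute value. ∎

A *level* is a pair $(t,w)$ with $1\le t\le\sqrt n$ and $0<w\le1$. Its parameters are

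$$\sigma=\sqrt{w/n},\qquad\delta=wt/\sqrt n,\qquad\lambda=2t/\sqrt w.\tag{3.2}$$

They satisfy the hypothesis of Lemma 3.1, also when $\sigma$ is increased.

Suppose that we already have a sampler representing a good estimate $\bar g$ of $u$. The following walk has a drift proportional to $\bar g-g$, where $g$ is the vector represented by the new level at the current position. This drift is approximately a descent direction for the smoothed error.

**Algorithm 3.1 (transfer to a new level)**

The input is a level $(t,w)$ and an *old* sampler with gain $\bar\lambda$.

**Step 0:** Define $\sigma,\delta,\lambda$ by (3.2), and set
$$S=\bar\lambda^2+\lambda^2,\qquad\beta=\frac{t}{8\sqrt n},\qquad M=\left\lceil\frac{2t^2S}{w}\right\rceil,\qquad\eta=\frac{\beta S}{M}.$$

**Step 1:** Label each $i\in\{0,\dots,M-1\}$ independently as *old*, with probability $\bar\lambda^2/S$, or as *new*. Put $h_i=\eta/\bar\lambda$ if $i$ is old and $h_i=\eta/\lambda$ if $i$ is new. Put $V_i=\sum_{k<i}h_k^2$. Draw $I$ uniformly from $\{0,\dots,M-1\}$. Repeat this step until $V_I\le\sigma^2$.

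**Step 2:** Set $y_0=0$ and $\sigma_i^2=3\sigma^2-V_i$ for $i\le I$. For $i=0,\dots,I-1$:

- if $i$ is old, draw $Z$ from the old sampler and set $y_{i+1}=y_i+h_iZ$;
- if $i$ is new, draw $Z$ from $\mathcal S(y_i,\sigma_i,\delta,\lambda)$ and set $y_{i+1}=y_i-h_iZ$.

**Step 3:** Return the sampler $\mathcal S(y_I,\sigma_I,\delta,\lambda)$. ∎

Step 1 uses no evaluations. The crucial feature of the next estimate is that the coefficient of the old error is exactly one.

**Lemma 3.3** *Algorithm 3.1 makes at most $576\,t^2\bar\lambda^2/w$ calls to the old sampler and at most $576\,t^2\lambda^2/w$ calls to samplers of accuracy $\delta$. If the old sampler represents $\bar g$, then the returned sampler represents a random vector $g$ with*

$$\mathbb E\|g-u\|^2\le\|\bar g-u\|^2+162\,w.$$

*Proof.* Since $2t^2S/w\le M\le3t^2S/w$, we have

$$\frac{w}{24t\sqrt n}\le\eta\le\frac{w}{16t\sqrt n}<\sigma.$$

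The condition $V_I\le\sigma^2$ allows at most $\sigma^2\bar\lambda^2/\eta^2$ old steps and $\sigma^2\lambda^2/\eta^2$ new steps. As $\sigma^2/\eta^2\le576t^2/w$, the first assertion follows.

For the second, consider the process without the repetition in Step 1, and continue the walk as long as $V_i\le\sigma^2$ and $i<M$. Let $A_i$ be the indicator of $V_i\le\sigma^2$. Before conditioning,

$$\sum_{i<M}\mathbb Eh_i^2=2M\eta^2/S=2\eta\beta\le\sigma^2/64.\tag{3.3}$$

Hence $p:=\mathbb P(A_I=1)\ge1/2$. For a sequence of random variables $Y_i$, write

$$\overline{\mathbb E}\,Y=\mathbb E[Y_I\mid A_I=1]=\frac1{Mp}\sum_{i<M}\mathbb E[A_iY_i].$$

This is the expectation under the actual algorithm.

Let $g_i$ be the vector represented by $\mathcal S(y_i,\sigma_i,\delta,\lambda)$. Put $e=\varphi_\delta-\varphi$ and $v_i=\nabla P_{\sigma_i}e(y_i)$. Given the history before label $i$ is revealed, the mean of $y_{i+1}-y_i$ is

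$$\frac{\bar\lambda^2}{S}\cdot\frac{\eta\bar g}{\bar\lambda^2}-\frac{\lambda^2}{S}\cdot\frac{\eta g_i}{\lambda^2}=\frac\beta M(\bar g-g_i).\tag{3.4}$$

Apply Lemma 3.2 to every step with $A_i=1$, noting that $-Z$ has density $1-q$, and sum. The values $P_{\sigma_i}e(y_i)$ telescope to a quantity of size at most $2\delta$. Also $\sum_iA_ih_i^2/\sigma_i^2\le1$, because $\sum_iA_ih_i^2\le2\sigma^2$ and $\sigma_i^2\ge2\sigma^2$ when $A_i=1$. We obtain

$$\big|\overline{\mathbb E}\langle g-\bar g,v\rangle\big|\le\frac{3\delta}{\beta p}\le48w.\tag{3.5}$$

Next we show that the walk stays near the origin. Put $Q=\overline{\mathbb E}\|g-\bar g\|^2$, which is finite since $\|g_i\|\le\lambda$. Decompose the stopped walk into its drift and a martingale. By (3.4) and the Cauchy–Schwarz inequality, the drift has second moment at most $\beta^2pQ$ at every time. By (3.3), the martingale has second moment at most $n\sigma^2/64=w/64$. Therefore

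$$\overline{\mathbb E}\|y\|^2\le2\beta^2Q+w/16.$$

Lemma 3.1 shows that $r_i=g_i-u-v_i$ satisfies $\|r_i\|\le4\sqrt w+2\|y_i\|$. Since $\beta\le1/8$, it follows that

$$\overline{\mathbb E}\|r\|^2\le33w+Q/4.\tag{3.6}$$

Finally,

$$\begin{aligned}\|g_i-u\|^2+\|g_i-\bar g\|^2-\|\bar g-u\|^2&=2\langle g_i-\bar g,\ v_i+r_i\rangle\\&\le2\langle g_i-\bar g,v_i\rangle+\tfrac12\|g_i-\bar g\|^2+2\|r_i\|^2.\end{aligned}$$

Apply $\overline{\mathbb E}$ and use (3.5) and (3.6). The terms in $Q$ cancel, and the remainder is $96w+66w$. ∎

A *schedule* is a list of levels $(t_j,w_j)$, $0\le j\le J$, with $1=t_0<\dots<t_J\le\sqrt n$. We put $t_{J+1}=\sqrt n$ and $w_{J+1}=w_J$.

**Theorem 3.4** *For every schedule, point $x$ and radius $\Delta$, one can compute a random vector $\hat g$ using, for each $j$, at most $CN_j$ evaluations of accuracy $\nu_j$, where*

$$N_j=\frac{t_j^2}{w_j}\left(\frac{t_j^2}{w_j}+\frac{t_{j+1}^2}{w_{j+1}}\right),\qquad\nu_j=\frac{w_jt_jL\Delta^2}{\sqrt n}.$$

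*If $\|\nabla f(x)\|\le L\Delta$, then $\mathbb E\|\hat g-\nabla f(x)\|^2\le200L^2\Delta^2\sum_{j\le J}w_j$.*

*Proof.* Start with $\mathcal S(0,\sigma,\delta,\lambda)$ for level 0. Here $\|\nabla P_\sigma e\|\le\delta/\sigma=\sqrt{w_0}$, so Lemma 3.1 bounds its squared error by $13w_0$. Apply Algorithm 3.1 for $j=1,\dots,J$, each time taking the latest sampler as the old one. By Lemma 3.3, the last sampler has mean squared error at most $162\sum_jw_j$.

Let $\lambda_J$ be its gain. Average $\lceil n\lambda_J^2/w_J\rceil$ independent copies of $\lambda_JZ$, and multiply by $L\Delta$. The averaging adds at most $w_J$ to the normalized mean squared error.

Level $j$ is called only during its own transfer and during the next transfer, or the final average. This gives the counts, which do not depend on the size of $\nabla f(x)$. ∎

By Markov's inequality, the model $s\mapsto f_{L\Delta^2}(x)+\langle\hat g,s\rangle$ is fully-linear on the ball of radius $\Delta$ with high constant probability, and its constants do not depend on $n$.

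### 3.2 Proposed algorithm

Fix a schedule with $\sum_{j\le J}w_j\le w_*:=10^{-5}$. As in trust-region methods with probabilistic models [1], an acceptance test protects the iteration against bad models. The radius is set by one random difference.

**Algorithm 3.2**

**Step 0:** Set $x_0=0$, $k=0$ and $k_{\max}=\lceil18000\,T\rceil$.

**Step 1 (radius):** Put $\sigma=\varepsilon/(16L\sqrt n)$ and $\nu=\varepsilon\sigma/4$. Draw $\xi$, and set
$$d_k=\frac{f_\nu(x_k+\sigma\xi)-f_\nu(x_k-\sigma\xi)}{2\sigma},\qquad\Delta_k=\frac{\max\{\varepsilon,|d_k|\}}L.$$

**Step 2 (model building):** Compute $\hat g_k$ by Theorem 3.4 at $(x_k,\Delta_k)$. Set $s_k=-\Delta_k\hat g_k/(6\|\hat g_k\|)$, or $s_k=0$ if $\hat g_k=0$.

**Step 3 (acceptance):** Put $\nu=L\Delta_k^2/600$. If $f_\nu(x_k)-f_\nu(x_k+s_k)\ge L\Delta_k^2/100$, call the iteration *successful* and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

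**Step 4:** Increase $k$ by one. If $k<k_{\max}$, go to Step 1. Otherwise return a uniformly chosen iterate among $x_0,\dots,x_{k_{\max}-1}$. ∎

### 3.3 Cost of the proposed algorithm

**Theorem 3.5** *For $T\ge1$, Algorithm 3.2 solves (1.1) with at most $CT\sum_jN_j$ evaluations and with cost at most*

$$CT\sum_{j=0}^JN_j\,c\!\left(\frac{w_jt_j\varepsilon^2}{L\sqrt n}\right).\tag{3.7}$$

*Proof.* The bounds follow from Theorem 3.4 and $\Delta_k\ge\varepsilon/L$. The four evaluations in Steps 1 and 3 are absorbed in the term $j=0$.

A successful iteration decreases $f$ by at least $L\Delta_k^2/150\ge\varepsilon^2/(150L)$. Hence there are at most $150T$ successful iterations.

Condition on $x_k$, and suppose that $G=\|\nabla f(x_k)\|>\varepsilon$. As in Lemma 3.1,

$$|d_k-\langle\nabla f(x_k),\xi\rangle|\le\varepsilon/4+|R|,\qquad\|R\|_2\le L\sigma\sqrt n=\varepsilon/16.$$

The event $|R|>\varepsilon/4$ has probability at most $1/16$. The event $3G/2\le|\langle\nabla f(x_k),\xi\rangle|\le5G/2$ has probability greater than $0.12$. So $G\le L\Delta_k\le3G$ with probability at least $1/20$.

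Given such a radius, Theorem 3.4 and Markov's inequality show that $\|\hat g_k-\nabla f(x_k)\|\le G/4$ with probability at least $1/2$. In that case

$$f(x_k)-f(x_k+s_k)\ge\|s_k\|\left(\frac G2-\frac{L\|s_k\|}2\right)\ge\frac{G\|s_k\|}4\ge\frac{L\Delta_k^2}{72}.$$

Since $1/72-2/600>1/100$, the iteration is then successful.

Thus an iteration with $G>\varepsilon$ succeeds with conditional probability at least $1/40$. The expected number of such iterations is at most $6000T\le k_{\max}/3$, which proves the claim. ∎

*Proof of Theorem 2.1(1).* Take all $w_j$ equal to $w=w_*/(1+\log_2n)$. Put $a=w\varepsilon^2/L$ and $b(t)=t^2c(at/\sqrt n)$. Let the $t_j$ be the powers of two in $[1,\sqrt n]$ at which $b$ is strictly smaller than at all preceding ones, starting with $t_0=1$.

For $j<J$ let $s=t_{j+1}/2$, and for $j=J$ let $s$ be the largest power of two not exceeding $\sqrt n$. Then $t_{j+1}\le2s$, and $t_j$ minimizes $b$ among the powers of two in $[1,s]$. Rounding $t$ up to a power of two increases $b(t)$ by a factor of at most 4. Hence $b(t_j)\le4\inf_{1\le t\le s}b(t)$.

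Each term of the sum in (3.7) is therefore at most $Cw^{-2}\Psi(a)$, and there are $O(\log n)$ terms. Also $\sum_jN_j\le Cn^2w^{-2}$. ∎

*Proof of Theorem 2.2(1).* For $\alpha\le2$, take $J=0$ and $w_0=w_*$. Then $N_0=O(n)$, and (3.7) is the desired bound.

For $\alpha>2$, take $t_j=2^j$ and $J=\lfloor\log_2\sqrt n\rfloor$, with

$$w_j=\frac{w_*}{2(J-j+1)^2}\ \ (\alpha<4),\qquad w_j=\frac{w_*}{J+1}\ \ (\alpha=4),\qquad w_j=\frac{w_*}{2(j+1)^2}\ \ (\alpha>4).$$

In each case $N_j\le C\,16^jw_j^{-2}$. So (3.7) is at most

$$CT\left(\frac{L\sqrt n}{\varepsilon^2}\right)^{\!\alpha}\sum_{j=0}^Jw_j^{-2-\alpha}\,2^{(4-\alpha)j}.$$

In the three cases, the sum is at most $C_\alpha n^{2-\alpha/2}$, $C\log^7n$ and $C_\alpha$, respectively. ∎

## 4 Construction of hard problems with pointwise errors

We first bound the cost of finding one hidden vector. We then build a function that forces an algorithm to find about $T$ such vectors in succession.

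### 4.1 Preliminary: finding one hidden vector

Let $\zeta$ have density $p(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$. This density is $C^1$ on $\mathbb R$ and log-concave. Its score $p'/p$ has mean zero and second moment $\pi^2$. For $b\in\mathbb R$ and $0\le d<\infty$, define

$$Y=b+d\zeta/4,\qquad[b]_{d,\zeta}=Y\cdot\mathbf 1\{|Y|>d/2\}.\tag{4.1}$$

This number is within $d$ of $b$, and it vanishes if $|b|\le d/4$. Hiding a linear function in a slab in this way follows the approach of Risteski and Li [18].

Consider the following game. A vector $\omega\sim N(0,I_m/m)$ is hidden. A randomized player makes at most $N$ adaptive queries $(y_i,d_i)$ with $\|y_i\|\le1$ and $d_i\in[0,\infty]$. The answer is $[\langle\omega,y_i\rangle]_{d_i,\zeta_i}$ with independent $\zeta_i$, or $0$ if $d_i=\infty$. The player *wins* if $|\langle\omega,y_i\rangle|>1/4$ for some $i$. Put $\iota(d)=\min\{1,1/(md^2)\}$.

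**Lemma 4.1**

1. *Let $0<\theta\le1/4$. If $\sum_{i:\,d_i<4\theta}\iota(d_i)\le\mathcal I$ in every run, the probability of winning is at most*
$$\frac{640\,\mathcal I}{m\theta^2}+2Ne^{-m\theta^2/8}.$$
2. *If $\sum_ie^{-md_i^2/32}\le\mathcal I$ in every run, it is at most $2\mathcal I+2Ne^{-m/32}$.*

*Proof.* For (2), consider the queries made when all answers are zero. They are independent of $\omega$. A win requires that one of them satisfy $|\langle\omega,y_i\rangle|>\min\{d_i/4,1/4\}$. A union bound gives the claim.

For (1), we may assume $\mathcal I\le m$, and we condition on the player's randomness. Modify the game as follows:

- if $d_i\ge4\theta$, answer $0$;
- if $d_i<4\theta$ and $d_i\le m^{-1/2}$, reveal $\langle\omega,y_i\rangle$ exactly;
- otherwise reveal the unthresholded number $Y_i$ of (4.1).

Using auxiliary randomness, the player can reproduce the original answers until the first query with $|\langle\omega,y_i\rangle|>\theta$. It suffices to bound the probability of such a query in the modified game. We condition on the auxiliary randomness as well.

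Let $\mu_i$ be the posterior mean of $\omega$ after $i$ answers. The posterior lives on an affine subspace of dimension at least $m-\mathcal I$. On this subspace its density is proportional to

$$e^{-m\|\omega\|^2/2}\prod_kp\big(4(Y_k-\langle\omega,y_k\rangle)/d_k\big),$$

where the product runs over the queries of the third kind. This is $e^{-m\|\omega\|^2/2}$ times a log-concave function. Under such a law, a linear form of norm at most one deviates from its mean by more than $\tau$ with probability at most $2e^{-m\tau^2/2}$ (see [3]). Hence

$$\mathbb P\big(|\langle\omega-\mu_{i-1},y_i\rangle|>\theta/2\big)\le2e^{-m\theta^2/8}.\tag{4.2}$$

To bound $\mu_N$ we use the argument of the van Trees inequality [10]. The gradient of the logarithm of the final posterior density is the projection, onto the direction space of the subspace, of

$$\Sigma=-m\omega-\sum_k\frac4{d_k}\,\frac{p'}p(\zeta_k)\,y_k.$$

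Each $\zeta_k$ is independent of $\omega$ and of everything that precedes its use. So the summands are orthogonal in $L^2$, and $\mathbb E\|\Sigma\|^2\le m^2+16\pi^2m\mathcal I$.

Integration by parts on the subspace gives $\mathbb E\langle\omega-\mu_N,-\Sigma\rangle\ge m-\mathcal I$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\mu_N\|^2=1-\mathbb E\|\omega-\mu_N\|^2\le1-\frac{(1-\mathcal I/m)^2}{1+16\pi^2\mathcal I/m}\le\frac{160\,\mathcal I}m.$$

Doob's inequality now bounds $\mathbb P(\max_i\|\mu_i\|>\theta/2)$ by $640\,\mathcal I/(m\theta^2)$. Together with (4.2), this proves (1). ∎

### 4.2 A long chain in low dimension

Chains of hidden directions and bounded changes of variables are due to Carmon *et al.* [4]. Xia and Yuan [20] added a separate block of variables in which every stage must be paid for. Nested constructions appear in [11, 20, 21]. We use a binary recursion whose losses in smoothness and depth are summable.

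Put

$$h(y)=\sqrt{1+\|y\|^2}-1,\qquad\rho(y)=\nabla h(y)=\frac y{\sqrt{1+\|y\|^2}}.$$

The first two derivatives of $h$ and $\rho$ are bounded by absolute constants. A *secret* is a vector $\omega$ with $0.9\le\|\omega\|\le1$.

**Lemma 4.2** *Let $\omega$ be a secret and $a(y)=\langle\omega,\rho(y)\rangle$. If $a(y)\le3/4$ and $\kappa\ge16$, then $\|\rho(y)-\kappa\nabla a(y)\|\ge1/4$.*

*Proof.* Put $s=\sqrt{1+\|y\|^2}$, $q=\|\omega\|^2-a^2\ge0$ and $z=\rho-\kappa\nabla a$. Since $\nabla a=(\omega-a\rho)/s$, we have $\langle\nabla a,\omega\rangle=q/s$ and $\langle\nabla a,\rho\rangle=a/s^3$. Thus

$$\langle z,-\omega\rangle=-a+\kappa q/s.$$

This is at least $1/4$ if $a\le-1/4$. Otherwise $q\ge0.24$, and it is again at least $1/4$ if $s\le3$.

In the remaining case, put $\mu=a/(s^2q)$, so that $|\mu|\le0.35$. The vector $v=\rho-\mu\omega$ is orthogonal to $\nabla a$. It satisfies $\|v\|\le1.35$ and $\langle z,v\rangle=1-s^{-2}-\mu a\ge0.6$. ∎

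The variable $x$ will be divided into blocks $x^{(b)}$, each with a scale $r_b\ge1$. We put

$$H(x)=\sum_br_b\,h(x^{(b)}/r_b).$$

A secret $\omega_i$ attached to block $b$ defines the test function $a_i(x)=\langle\omega_i,\rho(x^{(b)}/r_b)\rangle$. We say that $x$ *passes test $i$* if $a_i(x)>1/4$. The secrets attached to the first block, which has scale 1, are called *keys*.

**Definition 4.1** A *chain* is a smooth function $A$ depending on an ordered list of secrets $\omega_1,\dots,\omega_p$. It comes with numbers $M_A\ge0$, $o_A$ and $W_A>0$ that do not depend on the secrets, and it has the following properties.

(C1) $H-M_A\le A\le H$.

(C2) If $\|\nabla A(x)\|<1/4$, then $A(x)\le o_A$.

(C3) If $x$ fails test $p$, then $A(x)\ge o_A+W_A$.

(C4) For each $j$ there are functions $U_j,\kappa_j$ of $x$ and $\omega_1,\dots,\omega_{j-1}$ such that $A(x)=U_j(x)-\kappa_j(x)a_j(x)$ whenever $x$ fails all tests $i\ge j$. If $\omega_j$ is a key, then $0\le\kappa_j\le16$.

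By (C2) and (C3), a point with a small gradient passes the last test.

Fix three smooth functions:

- a nondecreasing $\psi:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,1/2]$ and to 1 on $[3/4,\infty)$;
- a nondecreasing $\Lambda:\mathbb R\to[0,16]$, equal to 0 on $(-\infty,1/4]$, with $\Lambda'\ge16$ on $[1/2,3/4]$;
- a nonincreasing $\chi:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$.

Let $A$ be a chain. Let $B$ be either a chain on the same blocks or the function $H$. In the latter case we put $M_B=0$ and $o_B=\sum_br_b$, so that (C1) and (C2) hold for $B$. Add a new block $y$ with scale $r\le W_A$ and a new secret $\omega$. For a number $E\ge M_A+32r$, define

$$\begin{aligned}a&=\langle\omega,\rho(y/r)\rangle,\qquad\tilde A=A(x)-16r(1+a)\,\chi\!\left(\frac{A(x)-o_A}{W_A}\right),\\F(x,y)&=r\,h(y/r)-r\Lambda(a)+(1-\psi(a))\,\tilde A+\psi(a)\,(B(x)-E).\end{aligned}\tag{4.3}$$

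The secrets of $F$ are those of $A$, then $\omega$, then those of $B$. Near the bottom of $A$, the function $F$ pulls $y$ toward $\omega$. This move replaces $A$ by a lowered copy of $B$.

**Lemma 4.3** *There is an absolute constant $C_1$ such that $F$ satisfies (C1)–(C4) with*

$$M_F=M_B+E+16r,\qquad o_F=o_B-E+C_1r,$$

$$W_F=\begin{cases}W_B-(C_1+16)r&\text{if $B$ is a chain},\\E-M_A-32r-o_B-C_1r&\text{if }B=H.\end{cases}$$

*Suppose that $\Gamma$ bounds the gradients of $A$ and $B$, and that $\mathcal L$ bounds their Hessians. With $\bar M=M_A+M_B+E$,*

$$\begin{aligned}\|\nabla F\|&\le(1+Cr/W_A)\,\Gamma+C\bar M/r,\\\|\nabla^2F\|&\le(1+Cr/W_A)\,\mathcal L+C\left(\frac{r\Gamma^2}{W_A^2}+\frac\Gamma r+\frac{\bar M}{r^2}\right).\end{aligned}\tag{4.4}$$

*Proof.* Property (C1) for $A$ and $B$ gives

$$0\le\tilde A-(B-E)\le\bar M.\tag{4.5}$$

Hence $rh+B-E-16r\le F\le rh+H$, which proves (C1). The lower bound also proves (C3) when $B$ is a chain. When $B=H$, the last test is $a>1/4$, and its failure gives $F\ge\tilde A\ge-M_A-32r$. This proves (C3) in that case.

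For (C2), note that $\nabla_yF$ has the form in Lemma 4.2, at the point $y/r$, with

$$\kappa=\Lambda'(a)+16(1-\psi)\chi+\psi'(a)(\tilde A-B+E)/r.$$

All three terms are nonnegative. Suppose that $\|\nabla F\|<1/4$.

If $1/2\le a\le3/4$, then $\kappa\ge16$, contradicting Lemma 4.2. If $a<1/2$, then $\nabla_xF$ is $\nabla A$ multiplied by a factor of at least one. Hence $A\le o_A$, so $\chi=1$ and again $\kappa\ge16$.

Therefore $a>3/4$. It follows that $\nabla_xF=\nabla B$, and so $B\le o_B$. Also $\kappa=\Lambda'(a)\le C$. With $s=\sqrt{1+\|y/r\|^2}$, this gives $\sqrt{1-s^{-2}}\le1/4+C/s$. So $s\le C_1$, and $F\le C_1r+o_B-E$.

For (C4), suppose that all tests $i\ge j$ fail. There are three cases.

- If $\omega_j$ belongs to $A$, then $\psi=\Lambda=0$, and $\chi=0$ by (C3) for $A$. So $F=rh+A$.
- If $\omega_j=\omega$, then $F=rh+\tilde A$, which is affine in $a$.
- If $\omega_j$ belongs to $B$, then $F-\psi(a)B$ depends only on earlier secrets, and $0\le\psi\le1$.

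In each case (C4) follows.

Finally, the $x$-derivatives of $F$ are convex combinations of those of $\tilde A$ and $B$. We have

$$\|\nabla_x\tilde A\|\le(1+Cr/W_A)\Gamma,\qquad\|\nabla_x^2\tilde A\|\le(1+Cr/W_A)\mathcal L+Cr\Gamma^2/W_A^2.$$

The first and second derivatives of $a$ in $y$ are $O(1/r)$ and $O(1/r^2)$. By (4.5) and $r\le\min\{W_A,\bar M\}$, it follows that

$$\|\nabla_yF\|\le C\bar M/r,\qquad\|\nabla^2_{xy}F\|\le C\Gamma/r,\qquad\|\nabla_y^2F\|\le C\bar M/r^2.$$

This proves (4.4). ∎

**Proposition 4.4** *There is an absolute constant $L_*\ge1$ with the following property. For every $K\ge0$ and any block dimensions, there is a chain $F_K$ on $2K+1$ blocks with $2^K$ keys and fewer than $3\cdot2^K$ secrets. Its gradient is bounded uniformly in the secrets, and*

$$2^K\le M_{F_K}\le C\,2^K,\qquad\|\nabla^2F_K\|\le L_*.$$

*Proof.* Put $r_k=(3/2)^k$ and $R_k=R(7/4)^k$, where $R$ is a large absolute constant.

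Define $F_0$ by (4.3) with no variable $x$, with $A=B=0$, $r=1$ and $E=32+R_0$, and with $\chi$ replaced by 1. The proof of Lemma 4.3 shows that $F_0$ is a chain with $W_{F_0}=R_0-C_1$. Its only secret is a key, and $\kappa_1=16$.

For $k\ge1$, apply (4.3) twice with $r=r_k$.

1. Let $A$ and $B$ be two copies of $F_{k-1}$ with separate secrets, and take $E=M_{F_{k-1}}+32r_k$. Call the result $P$.
2. Let $A=P$ and $B=H$, and take $E=M_P+32r_k+R_k$. Call the result $F_k$.

In the second application $o_H\le6r_k$. If $R$ is large, induction gives

$$W_{F_k}\ge R_k-(C_1+6)r_k\ge R_k/2,\qquad W_P\ge R_{k-1}/4\ge r_k.$$

So both applications are allowed. Moreover,

$$M_{F_k}=2M_{F_{k-1}}+96r_k+R_k,$$

which gives the bounds on $M_{F_K}$. The number of keys doubles, and the number of secrets satisfies $p_k=2p_{k-1}+2$.

In (4.4), the ratios $r/W_A=O((6/7)^k)$ are summable, and $\bar M=O(2^k)$. Also $\|\nabla H\|\le\sqrt{2k+1}$ and $\|\nabla^2H\|\le1$. The first inequality of (4.4) therefore gives $\Gamma=O((4/3)^k)$. The three additive terms in the second inequality are then $O((128/147)^k)$, $O((8/9)^k)$ and $O((8/9)^k)$. They are summable, so the Hessians are bounded independently of $k$. ∎

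### 4.3 Proof of the lower bounds

Put $\tau=64L_*\varepsilon^2/L$, and let $K$ be the largest integer with $\tau M_{F_K}\le D$. For large $T$ we have $K\ge1$ and $T/C\le2^K\le T$. Give the key block dimension $m=\lfloor n/2\rfloor$, and each other block dimension $m'=\lfloor n/(4K)\rfloor$. Any remaining coordinates are unused. With $F=F_K$, define

$$f(x)=\tau F(8\varepsilon x/\tau).$$

Then $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le D$ by (C1). An $\varepsilon$-stationary point of $f$ corresponds to a point with $\|\nabla F\|\le1/8$, which passes the last test. From now on we work with $F$, for which accuracy $\delta$ costs $c(\tau\delta)$.

Draw the secrets $\omega_1,\dots,\omega_p$ independently. In dimension $d\in\{m,m'\}$, use the law $N(0,I_d/d)$ conditioned on $0.9\le\|\omega\|\le1$. For large $d$, the conditioning event has probability at least $1/3$.

We next define the evaluations. Given a query $(x,\delta)$ with $\delta>0$, first replace $\delta$ by the power of two $\delta'\in(\delta/4,\delta/2]$. Then round $x$ to a grid, depending only on $\delta'$, so fine that $F$ changes by at most $\delta'$ for all secrets. To each of the countably many rounded queries attach an independent copy of $\zeta$. If $\delta=0$, do not round, and put $\delta'=0$.

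Let $\operatorname{prog}(x)$ be the largest test passed by $x$, or 0 if there is none. At a rounded query $(x,\delta')$, put $j=\operatorname{prog}(x)+1$ and $d=\delta'/16$. The answer is

$$\begin{cases}U_j(x)-\kappa_j(x)\,[a_j(x)]_{d,\zeta}&\text{if $j\le p$ and $\omega_j$ is a key},\\U_j(x)-\kappa_j(x)\,a_j(x)&\text{if $j\le p$ and $\omega_j$ is not a key},\\F(x)&\text{if }j=p+1.\end{cases}\tag{4.6}$$

By (C4), every realization of the secrets and of the variables $\zeta$ satisfies (S1) and (S3). A query with parameter $d$ costs at least $c(64\tau d)$.

**Proposition 4.5** *Let $\ell=\log(nTN)$, $T\ge C$ and $n\ge C\ell\log T$. Let $\mathcal B>0$. Suppose that every player in the game of Section 4.1 who makes at most $2N+2$ queries and always satisfies*

$$\sum_{d_i<\infty}c(64\tau d_i)\le\mathcal B$$

*wins with probability at most $1/12$. Then an algorithm with at most $N$ evaluations and cost at most $2^{K-1}\mathcal B$ succeeds on the above random instance with probability less than $2/3$.*

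*Proof.* We regard the rounded points as the queries, and the output as one more query with no answer.

For $1\le j\le p$, define the *$j$-th run* as follows. It uses the same randomness as the true run, but computes $\operatorname{prog}$ from tests $1,\dots,j$ only. It answers by (4.6), and it stops when a query passes test $j$, or after at most $N+1$ queries. This run depends on the secrets only through $\omega_1,\dots,\omega_j$. It agrees with the true run up to and including the first query point whose true progress is at least $j$.

The secrets with index greater than $j$ are independent of the $j$-th run. Hence the probability that, for some $j$, a query of the $j$-th run passes a later test is at most

$$3(N+1)p^2e^{-m'/32}\le1/20.\tag{4.7}$$

The last inequality follows from the dimension condition.

For a key $\omega_j$, let $\mathcal C_j$ be the total cost of those queries of the $j$-th run that have progress exactly $j-1$. Let $\mathcal E_j$ be the event that this run passes test $j$ and $\mathcal C_j\le\mathcal B$.

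We claim that $\mathbb P(\mathcal E_j)\le1/4$. A player can draw the earlier secrets and simulate the $j$-th run. For each query, with key block $z$, the player first submits $(\rho(z),\infty)$, and then proceeds as though test $j$ had failed. If the answer (4.6) involves $\omega_j$ and the rounded query is new, the player obtains it by submitting $(\rho(z),d)$. The player stops instead if this would exceed the budget $\mathcal B$. All other answers can be simulated without the game.

On $\mathcal E_j$ this player wins. Conditioning the law of the key increases probabilities by a factor of at most 3, which proves the claim.

Suppose now that the algorithm succeeds and that the event in (4.7) does not occur. The output passes test $p$. So every $j$-th run passes test $j$, and it is an initial part of the true run. The numbers $\mathcal C_j$ count disjoint sets of true queries, and hence $\sum_j\mathcal C_j\le2^{K-1}\mathcal B$. Therefore $\mathcal E_j$ occurs for at least half of the $2^K$ keys. By Markov's inequality, this has probability at most $1/2$.

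The probability of success is thus at most $1/2+1/20<2/3$. ∎

*Proof of Theorem 2.1(2).* Fix $s\in[1,\sqrt n]$, and put $\theta=\min\{1/4,\ C_2s\sqrt{\ell/m}\}$. If $C_2$ and the constant in the dimension condition are large, then

$$2(2N+2)e^{-m\theta^2/8}\le1/24,\qquad m\theta^2\ge s^2/48.$$

Let $a=C_3\sqrt\ell\,\varepsilon^2/L$ and $Q=\inf_{1\le t\le s}t^2c(at/\sqrt n)$. We may assume $Q>0$.

For $d<4\theta$, put $t=\max\{1,\ 64\tau d\sqrt n/a\}$. If $C_3$ is large, then $t\le s$ and $t^2\le\max\{1,md^2\}=1/\iota(d)$. Consequently,

$$c(64\tau d)\ge c(at/\sqrt n)\ge Q/t^2\ge Q\,\iota(d).$$

Lemma 4.1(1) therefore applies with $\mathcal I=\mathcal B/Q$. It verifies the hypothesis of Proposition 4.5 for $\mathcal B=s^2Q/C$. Hence an algorithm that solves (1.1) has cost at least $Ts^2Q/C$. Taking the supremum over $s$ completes the proof. ∎

*Proof of Theorem 2.2(2).* We may assume that the cost is at most $T(L/\varepsilon^2)^\alpha n^{\gamma(\alpha)}$.

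By (C1), every query of accuracy $\nu\ge D$ can be answered by the rescaled function $H$. This answer does not depend on the secrets, so we regard such queries as internal computations of the algorithm. Each remaining query costs at least $D^{-\alpha}$. There are therefore at most $N=T^{1+\alpha}n^{\gamma(\alpha)}$ of them.

Thus $\ell\le C_\alpha\log(nT)$, and $n\ge C_\alpha\log^2T$ implies the dimension condition of Proposition 4.5. It also makes the terms containing $N$ in Lemma 4.1 at most $1/24$, where we take $\theta=1/4$.

Write $\mathcal B=(64\tau)^{-\alpha}\mathcal B'$. The player's budget is then $\sum_{d_i<\infty}d_i^{-\alpha}\le\mathcal B'$. There are three cases.

- If $\alpha\le2$, then $\iota(d)\le m^{-\alpha/2}d^{-\alpha}$. Lemma 4.1(1) allows $\mathcal B'=m^{1+\alpha/2}/C$.
- If $2\le\alpha\le4$, then $\iota(d)\le d^{-\alpha}/m$ for $d<1$. Lemma 4.1(1) allows $\mathcal B'=m^2/C$.
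- If $\alpha\ge4$, then $e^{-md^2/32}\le C_\alpha m^{-\alpha/2}d^{-\alpha}$. Lemma 4.1(2) allows $\mathcal B'=m^{\alpha/2}/C_\alpha$.

In each case Proposition 4.5 gives the stated bound. ∎

## 5 Concluding Remarks

We have characterized the total cost of derivative-free nonconvex optimization with controllable, repeatable errors, when the dimension is at least polylogarithmic in the problem parameters. For power-law costs the optimal allocation has three regimes. One accuracy suffices for $\alpha\le2$. For $2<\alpha<4$, a hierarchy is needed, and the coarsest evaluations dominate the cost of our schedule. For $\alpha>4$, a bounded number of the finest evaluations dominates each iteration.

The lower bounds do not cover a fixed dimension with $\varepsilon\to0$, and a logarithmic gap remains at $\alpha=4$. The algorithm needs $L$ and $D$. Its analysis uses (S3) and makes no claim for errors that react to earlier queries. Finally, the constants have not been optimized, and we have not tested whether the savings are visible in moderate dimensions.
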